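# A Square-Root Law for Tree based Exact k-Maximum Inner-Product Search with Random Queries in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

***Abstract*—The only guarantee given for exact k-Maximum Inner-Product Search on the LRUS-CoverTree of Ma, Li and Zhang is the trivial $O(n)$. We determine how far it can be improved when the dimension $d$ is fixed, the $n$ data points are arbitrary with distinct directions, and the query is random. We count inner products, on queries whose $k$-th largest inner product is positive. Let $L$ be the logarithm of the spread of the norms and directions. For a uniform query, the LRUS-CoverTree built without a minimum scale has expected cost $O(k+L^{d+1/2}\sqrt n)$, and a dyadic variant has expected cost $O(k+\sqrt{nL})$. The exponent of $n$ does not depend on the dimension. For $2\log_2 n+18\le L\le n$, the second bound is worst-case optimal among all methods that discard a group of points by a norm bound times a cosine bound, or by a ball centered in the convex hull of the group. This holds even if the groups are chosen after the query is seen. For $d\ge3$, an example with $L=\Theta(\sqrt n)$ shows that the original tree does not attain the optimum. The upper bounds rest on a Hardy-type inequality for almost monotone sets.**

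***Index Terms*—k-Maximum Inner-Product Search, Cover Tree, branch-and-bound, lower bound.**

## I. Introduction

In k-Maximum Inner-Product Search (k-MIPS), a set $P\subset\mathbb R^d$ of $n$ points is indexed so that the $k$ points having the largest inner products with a query $q$ can be reported. Tree based methods solve the problem exactly by discarding every subtree whose upper bound is too small.

The LRUS-CoverTree of Ma, Li and Zhang [1] is designed for this purpose. It places long points near the root, groups points by direction, and bounds a subtree by a norm times a cosine. Its exact search is fast in experiments, but its stated guarantee is $O(n)$. For a worst-case query this cannot be improved, as we show below. We therefore ask what happens when the data remain worst-case and only the query is random.

One might expect a cost whose exponent tends to 1 as $d$ grows. Instead, the exponent is $1/2$ in every fixed dimension, and planar data already force it.

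Throughout, $d\ge2$ is fixed and the points have distinct directions. The cost is the number of inner products, counted on queries whose $k$-th largest inner product is positive. The parameter $L$, defined in Section III, is $O(\log n)$ for data of polynomial spread. Our results are as follows.

1. **The original tree.** Let the query be uniform on a convex region that covers a fraction $\omega$ of the sphere, where $\omega=1$ is allowed. The LRUS-CoverTree without a minimum scale has expected cost $O(k+L^{d+1/2}\sqrt{n/\omega})$ (Corollary 1).

2. **A better tree.** A dyadic variant, with the same search and linear space, has expected cost $O(k+\sqrt{nL/\omega})$. Under uniform queries its cost has second moment $O(knL)$. This gives a square-root bound for every square-integrable query density (Corollary 1).

3. **A matching lower bound.** Suppose that groups of points are discarded by norm-times-cosine bounds, or by balls centered in their convex hulls. For $2\log_2n+18\le L\le n$, the worst-case expected cost is $\Omega(\min\{n,k+\sqrt{nL/\omega}\})$, however the groups are chosen (Theorem 2). The variant is thus optimal in $n$, $k$, $L$ and $\omega$ simultaneously.

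4. **A separation.** For $d\ge3$ and $k=1$, there are inputs on which uniform queries have expected cost $\Omega(n)$ on the original tree and $O(n^{3/4})$ on the variant (Theorem 3).

Section II discusses earlier work, and Section III proves the main inequality. Section IV studies the two trees. Sections V and VI prove the upper and lower bounds, and Section VII concludes.

## II. Related Works

Ram and Gray [2] introduced ball bounds for exact MIPS. Curtin, Ram and Gray [3] proved a query time of $O(c^{12}\gamma^2\log n)$ on cover trees [4], where $c$ is the expansion constant and $\gamma$ is the directional concentration constant. Both constants can be linear in $n$ even in the plane, and [3] leaves an analysis without $\gamma$ as future work. Our bounds use neither constant, but they need a fixed dimension and a random query.

Average-case analyses of search trees usually assume random data. A recent example is the study of k-d trees by Bazzani and Dasgupta [5]. Arya and Fu [6] treat arbitrary data and uniform queries, but for approximate nearest neighbors. We know of no earlier bound like ours for exact branch-and-bound search on arbitrary data.

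For worst-case queries and $k=1$, partition trees of near-linear size answer a query in about $n^{1-1/\lfloor d/2\rfloor}$ time [7]. They prune with simplices and lie outside our lower bound, which concerns the pruning rule and not k-MIPS itself.

Square roots of this kind are familiar for smooth objects. In global optimization, first-order bounds leave about $\varepsilon^{-d/2}$ boxes of width $\varepsilon$ near a nondegenerate optimum [8], [9]. Carlier, Pegon and Tamanini [10] use Minty's trick to obtain a volume estimate of order $\varepsilon^{d/2}$ for pairs with a small duality gap, under bounded and compactly supported weights. Lemma 1 is an $L^2$ estimate of the same order. The $L^2$ form is what produces a bound in terms of $n$.

We borrow several standard ideas. The one-dimensional step of Lemma 1 follows the Schur test proof of Hardy's inequality [11]. The passage from $k=1$ to general $k$ uses Clarkson–Shor sampling [12]. Lemma 3 uses an angle argument in the style of the Besicovitch covering theorem. The dyadic variant combines a compressed quadtree with the heap order of priority search trees [13].

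## III. Preliminaries

**Notation.** Hidden constants depend only on $d$. The points of $P$ are nonzero, $n\ge2$, and the directions $\hat p=p/\|p\|$ are distinct. Let $Dmin$ be the smallest distance between two directions, and put
$$L=\log_2\left(\frac{4}{Dmin}\cdot\frac{\max_{p\in P}\|p\|}{\min_{p\in P}\|p\|}\right).$$
Apart from the norm ratio, this is the height bound in [1, Lemma 5].

TABLE I: Notation

| symbol | meaning |
|---|---|
| $B(z,r)$, $B$ | closed ball, closed unit ball |
| $\sigma$ | uniform probability measure on the unit sphere |
| $\tau(q)$ | $k$-th largest inner product of $q$ with $P$ |
| $s(v)$, $M$ | scale of a node, crowding of a tree |
| $T(q)$ | cost of the query $q$ |

**Queries.** A query is a unit vector. We ignore the null set of queries for which two points tie. A query is *positive* if $\tau(q)>0$. The sectors used in [1] contain the origin, so they cannot certify a negative threshold, and we only consider positive queries.

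A *convex region* is a closed subset $W$ of the sphere that has positive measure and generates a convex cone. Examples are the whole sphere, a cap no larger than a hemisphere, and the nonnegative part of the sphere.

**Almost monotone sets.** A set $S\subset\mathbb R^d\times\mathbb R^d$ is *$\lambda$-monotone* if $\langle x-x',y-y'\rangle\ge-\lambda$ for all $(x,y),(x',y')\in S$.

**Lemma 1** (Hardy-type inequality)**.** *If $S$ is compact and $\lambda$-monotone, then for all nonnegative $a,b\in L^2(\mathbb R^d)$,*
$$\iint_S a(x)b(y)\,dx\,dy\le(16\lambda)^{d/2}\|a\|_2\|b\|_2 .$$

*Proof.* First let $d=1$. Let $f(x)$ be the diameter of $S_x=\{y:(x,y)\in S\}$, and let $g(y)$ be the diameter of $S^y=\{x:(x,y)\in S\}$. The part of $S$ where $f$ or $g$ vanishes is null.

Fix $x$, and let $\alpha=\min S_x$ and $\beta=\max S_x$. Take $y\in S_x$ with $\alpha<y<\beta$, and any $x'\in S^y$. Comparing $(x',y)$ with $(x,\alpha)$ and with $(x,\beta)$ gives
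$$-\frac{\lambda}{y-\alpha}\le x'-x\le\frac{\lambda}{\beta-y}.$$
Hence $g(y)\le\lambda/(y-\alpha)+\lambda/(\beta-y)$, and
$$\int_{S_x}\sqrt{g(y)}\,dy\le\sqrt\lambda\int_\alpha^\beta\Big(\frac1{\sqrt{y-\alpha}}+\frac1{\sqrt{\beta-y}}\Big)dy=4\sqrt{\lambda f(x)}.$$
By symmetry, $\int_{S^y}\sqrt{f(x)}\,dx\le4\sqrt{\lambda g(y)}$. The Cauchy–Schwarz inequality now gives
$$\iint_S ab\le\Big(\iint_S a^2\sqrt{g/f}\Big)^{1/2}\Big(\iint_S b^2\sqrt{f/g}\Big)^{1/2}\le4\sqrt\lambda\,\|a\|_2\|b\|_2 .$$

For general $d$ we exchange one coordinate at a time. Let $S_i$ be the projection of $S$ onto the coordinates $(y_1,\dots,y_i,x_i,\dots,x_d)$. Suppose that two points of $S$ agree in $y_1,\dots,y_{i-1}$ and in $x_{i+1},\dots,x_d$. Then
$$\langle x-x',y-y'\rangle=(x_i-x_i')(y_i-y_i').$$
So every section of $S_i$ obtained by fixing those coordinates is a compact $\lambda$-monotone subset of the $(x_i,y_i)$-plane.

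Define $K_iu=\int\mathbf 1_{S_i}u\,dx_i$. This operator maps functions of $(y_1,\dots,y_{i-1},x_i,\dots,x_d)$ to functions of $(y_1,\dots,y_i,x_{i+1},\dots,x_d)$. By the case $d=1$ and Fubini's theorem, its norm on $L^2$ is at most $4\sqrt\lambda$. Since $\mathbf 1_S\le\prod_i\mathbf 1_{S_i}$, we have
$$\int\mathbf 1_S(x,y)a(x)\,dx\le(K_d\cdots K_1a)(y),$$
and the lemma follows. □

The next lemma is the discrete form that we use.

**Lemma 2** (Near-maximum bound)**.** *Let $\Omega\subseteq B$ be compact, let $h$ be continuous on $\Omega$, and let $r>0$. Let $V\subset\mathbb R^d$ be a finite set with at most $M$ points in any ball of radius $r$. For $v\in V$, let $f_v(y)=\langle y,v\rangle+\beta_v$ satisfy $f_v\le h+r$ on $\Omega$, and put $E_v=\{y\in\Omega:f_v(y)\ge h(y)-r\}$. Then, for every nonnegative $a\in L^2(\mathbb R^d)$,*
$$\sum_{v\in V}\int_{E_v}a=O\big(\sqrt{M|V|}\,\|a\|_2\big).$$

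*Proof.* For $y\in E_v$ and $y'\in E_{v'}$,
$$\langle y-y',v-v'\rangle=(f_v-f_{v'})(y)+(f_{v'}-f_v)(y')\ge-4r.$$
Moving each of $v,v'$ by at most $r$ changes the left side by at most $4r$. Thus $S=\bigcup_vE_v\times B(v,r)$ is $8r$-monotone.

Let $b=\sum_v\mathbf 1_{B(v,r)}$. Since $b\le M$, we have $\|b\|_2^2=O(M|V|r^d)$. Lemma 1 gives
$$\operatorname{vol}(B)\,r^d\sum_v\int_{E_v}a\le\iint_Sab=O\big(r^{d/2}\|a\|_2\sqrt{M|V|r^d}\big).$$
The powers of $r$ cancel. □

## IV. Long-Root Trees

### A. The structure of long-root trees

The following definition retains what the search needs from the invariants of [1].

**Definition 1.** *A long-root tree is a rooted tree whose nodes are the points of $P$, with the following properties.*

1. *No descendant of a node $v$ is longer than $v$.*
2. *Each internal node $v$ has an integer scale $s(v)\le O(1)$, and the directions of its descendants lie in $B(\hat v,2^{s(v)})$.*
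3. *Each node has $O(1)$ children.*

*Its crowding $M$ is the maximum, over $s$ and $z$, of the number of internal nodes of scale $s$ with direction in $B(z,2^s)$.*

Every internal node has $2^{s(v)}\ge Dmin$, so only $O(L)$ scales occur.

### B. The crowding of the LRUS-CoverTree

We recall the construction in [1, Algorithm 1], with minimum scale $\delta=-\infty$. The root is a longest point. For an internal node $w$, the scale $s(w)$ is the least integer satisfying property 2. The descendants of $w$ are distributed by a sequence of *cuts*. A cut makes the longest remaining descendant a child. That child receives all remaining descendants whose directions are within $2^{s(w)-1}$ of its own.

Scales strictly decrease along a path. The directions of the children of $w$ are more than $2^{s(w)-1}$ apart, so there are $O(1)$ children. The result is therefore a long-root tree.

Unlike the original cover tree, this construction separates only siblings. Cousins can be arbitrarily close, so a bound on the crowding needs a proof.

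**Lemma 3** (Crowding bound)**.** *The LRUS-CoverTree has crowding $O(L^{2d})$.*

*Proof.* Fix $s$ and $z$, and put $\theta=2^s$ and $Z=B(z,\theta)$. Give the $i$-th cut at a node $w$ the label $(s(w),i)$. Its ball has radius $2^{s(w)-1}$ and is centered at the direction of the new child.

Let $v$ be an internal node of scale $s$ with $\hat v\in Z$. Follow $v$ through the cuts until it becomes a child. These cuts have distinct labels and nonincreasing radii, all at least $\theta$. Let $X(v)$ be the set of labels of those cuts whose ball meets $Z$ but leaves $\hat v$ outside.

The set $X(v)$ determines $v$. Indeed, of two such nodes neither is an ancestor of the other. Some cut therefore processes both and puts exactly one inside its ball. The label of this cut belongs to exactly one of the two sets.

It remains to count the possible sets. Among any $2d+1$ unit vectors in $\mathbb R^d$, two have a positive inner product [14]. By compactness, there is a constant $\Lambda\ge4$ such that two of them always have inner product greater than $4/\Lambda$.

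Consider two cuts of $X(v)$, with centers $c,c'$ and radii satisfying $\rho\ge\Lambda\rho'$ and $\rho'\ge\Lambda\theta$. The second cut comes later, so its center was left outside the first ball, and $\|c-c'\|>\rho$. Put $a=\|c-z\|$ and $b=\|c'-z\|$. Each ball meets $Z$ without containing it, so $|a-\rho|\le\theta$ and $|b-\rho'|\le\theta$. The cosine of the angle between $c-z$ and $c'-z$ is therefore at most
$$\frac{a^2-\rho^2}{2ab}+\frac b{2a}\le\frac\theta b+\frac b{2a}\le\frac2\Lambda+\frac2\Lambda .$$

Hence $X(v)$ has no $2d+1$ radii, all at least $\Lambda\theta$, whose consecutive ratios are at least $\Lambda$. Choosing greedily from the largest radius, we can cover the radii of $X(v)$ by $[\theta,\Lambda\theta)$ and at most $2d$ intervals $(\rho/\Lambda,\rho]$. Each interval can be chosen in $O(L)$ ways and accounts for $O(1)$ labels. So there are $O(L^{2d})$ possible sets. □

### C. The dyadic variant

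A dyadic cube is a half-open cube obtained from $[-2,2)^d$ by repeated halving. To build the *dyadic tree* on a set $U$, make a longest point $v\in U$ the root. If $|U|>1$, let $Q_v$ be the smallest dyadic cube containing all directions of $U$, and set $s(v)=\lceil\log_2\operatorname{diam}Q_v\rceil$. Split $U\setminus\{v\}$ by direction among the $2^d$ subcubes of $Q_v$, and recurse on the nonempty parts.

**Lemma 4.** *The dyadic tree is a long-root tree with crowding $O(1)$.*

*Proof.* Definition 1 holds by construction. Cubes strictly shrink along a path, and unrelated nodes have disjoint cubes. So the internal nodes of scale $s$ have disjoint cubes of diameter in $(2^{s-1},2^s]$. A ball of radius $2^s$ meets $O(1)$ of these cubes. □

### D. Radius classes

For an internal node $v$ of a long-root tree, put $r_v=2^{s(v)}\|v\|$. Let $V_j$ be the set of internal nodes with $2^{j-1}<r_v\le2^j$.

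**Lemma 5.** *Only $O(L)$ classes $V_j$ are nonempty, and a ball of radius $2^j$ contains $O(M)$ points of $V_j$.*

*Proof.* The first claim follows from $Dmin\cdot\min_p\|p\|\le r_v\le O(\max_p\|p\|)$.

For the second, let $v,v'\in V_j$ satisfy $\|v-v'\|\le2^{j+1}$. Scales are bounded above, so $2^j=O(\|v\|)$ and $\|v'\|=O(\|v\|)$. The same holds with $v$ and $v'$ exchanged. Hence $|s(v)-s(v')|=O(1)$. Moreover,
$$\|\hat v-\hat v'\|\le2\|v-v'\|/\|v\|\le8\cdot2^{s(v)}.$$
Thus $O(1)$ scales occur in the ball, and the directions of scale $s$ are covered by $O(1)$ balls of radius $2^s$. □

## V. The Cost of Exact k-MIPS

### A. The search

The *score* of an internal node $v$ is the bound of [1, Lemma 10]. It is the largest descendant norm times the maximum of $\langle q,u\rangle$ over the smallest spherical cap centered at $\hat v$ that contains the descendant directions.

The search evaluates the root and keeps the evaluated, unexpanded internal nodes in a priority queue. It repeatedly *expands* the node of highest score by evaluating its children. It stops when no remaining score exceeds the $k$-th largest inner product seen, taken to be $-\infty$ until $k$ points are seen.

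Let $T(q)$ be the number of inner products computed if $q$ is positive, and let $T(q)=0$ otherwise. Queue operations add a factor $O(\log n)$ to the running time. Algorithm 2 of [1] also applies filters that skip some children. Our upper bounds remain valid with any filter that never discards a top-$k$ point.

**Lemma 6.** *On a positive query the search is correct, and every expanded node satisfies*
$$\langle q,v\rangle+r_v\ge\tau(q).\tag{1}$$

*Proof.* Every ancestor of a top-$k$ point has score at least $\tau(q)$. While some top-$k$ point is unevaluated, one of its ancestors is in the queue, and the $k$-th largest value seen is below $\tau(q)$. So the search continues, and it expands a node of score at least $\tau(q)$. Once all top-$k$ points are evaluated, it expands only nodes of score greater than $\tau(q)$. Finally, a positive score is at most $\|v\|(\langle q,\hat v\rangle+2^{s(v)})$. □

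### B. The upper bound

**Theorem 1.** *Every long-root tree with crowding $M$ satisfies the following.*

*(a) $\int T^2\,d\sigma=O(knLM)$. Consequently, if $q$ has density $\phi$ with respect to $\sigma$, then $\mathbb E\,T=O(\|\phi\|_2\sqrt{knLM})$.*

*(b) If $q$ is uniform on a convex region $W$ with $\sigma(W)=\omega$, then $\mathbb E\,T=O(k+\sqrt{nLM/\omega})$.*

*Proof.* In part (a), let $W$ be the whole sphere and let $\phi\in L^2(\sigma)$ be any nonnegative function. In part (b), let $\phi=\mathbf 1_W/\omega$. Put
$$\Omega=\{tq:q\in W,\ 0\le t\le1\},\qquad a(y)=\mathbf 1_\Omega(y)\,\phi(\hat y)/\operatorname{vol}(B).$$
Then $\|a\|_2=O(\|\phi\|_2)$. Let $A_v$ be the set of positive queries in $W$ satisfying (1). By Lemma 6,
$$\int T\phi\,d\sigma\le\int\phi\,d\sigma+O(1)\sum_v\int_{A_v}\phi\,d\sigma.\tag{2}$$

For the analysis only, sample each point of $P$ independently with probability $1/(2k)$, and call the sample $R$. Define
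$$h(y)=\max_{p\in R\cup\{0\}}\langle y,p\rangle,\qquad E_v=\{y\in\Omega:\langle y,v\rangle\ge h(y)-2^j\}\quad(v\in V_j).$$

Fix $q\in A_v$. At most $k-1$ points have inner product above $\tau(q)$. With probability at least $1/2$, none of them other than $v$ is sampled. In that case
$$h(q)\le\max\{\tau(q),\langle q,v\rangle\}\le\langle q,v\rangle+r_v,$$
so the segment from $0$ to $q$ lies in $E_v$. Integrating in polar coordinates gives
$$\int_{A_v}\phi\,d\sigma\le2\,\mathbb E_R\int_{E_v}a.\tag{3}$$
The same argument proves (3) conditionally on $v\in R$.

*Part (a).* A sampled node satisfies $\langle y,v\rangle\le h(y)$ everywhere. By Lemma 5, we may apply Lemma 2 to each $V_j\cap R$ with $r=2^j$. The conditional form of (3) yields
$$\frac1{2k}\sum_v\int_{A_v}\phi\,d\sigma\le2\,\mathbb E_R\sum_{v\in R}\int_{E_v}a=O(\|\phi\|_2)\,\mathbb E_R\sum_j\sqrt{M|V_j\cap R|}.$$
By Cauchy–Schwarz over the $O(L)$ classes and Jensen's inequality, the last expectation is $O(\sqrt{MLn/k})$. So (2) gives $\int T\phi\,d\sigma=O(\|\phi\|_2\sqrt{knLM})$. Taking $\phi=T$ gives the second moment bound.

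*Part (b).* Now $a=\mathbf 1_\Omega/\operatorname{vol}(\Omega)$ and $\|a\|_2=O(\omega^{-1/2})$. Given $R$, call $v\in V_j$ *low* if $\langle y,v\rangle\le h(y)+2^j$ on all of $\Omega$, and *high* otherwise. By Lemmas 2 and 5 and Cauchy–Schwarz,
$$\sum_{v\text{ low}}\int_{E_v}a=O\big(\sqrt{nLM/\omega}\big).$$

If $v$ is high, the concave function $\langle y,v\rangle-h(y)$ exceeds $2^j$ at some $y_0\in\Omega$. It is at least $-2^j$ on $E_v$, so it is positive on $(E_v+y_0)/2$. This set lies in $\Omega$ by convexity. Therefore
$$\operatorname{vol}(E_v)\le2^d\operatorname{vol}\{y\in\Omega:\langle y,v\rangle>h(y)\}.$$

For fixed $y$, the $i$-th best point of $P$ exceeds $h(y)$ only if none of the first $i$ points is sampled. The expected number of points exceeding $h(y)$ is thus at most $\sum_{i\ge1}(1-\frac1{2k})^i\le2k$. Each point is exactly one node, so
$$\mathbb E_R\sum_{v\text{ high}}\int_{E_v}a\le2^{d+1}k.$$
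Combining the two estimates with (2) and (3) proves (b). □

Lemmas 3 and 4 now give the bounds announced in Section I.

**Corollary 1.** *Let $q$ be uniform on a convex region of measure $\omega$. Then*

- *$\mathbb E\,T=O(k+L^{d+1/2}\sqrt{n/\omega})$ on the LRUS-CoverTree with $\delta=-\infty$;*
- *$\mathbb E\,T=O(k+\sqrt{nL/\omega})$ on the dyadic tree.*

*Under $\sigma$, the second moments of $T$ are $O(knL^{2d+1})$ and $O(knL)$, respectively.*

### C. Exact nearest neighbors

Lemma 2 also applies to a classical search. A compressed quadtree has fewer than $n$ internal nodes, which are distinct dyadic cubes containing at least two points each. Best-first nearest neighbor search opens a cube only if its distance from the query is at most the nearest neighbor distance.

**Corollary 2.** *Let $P\subset B$ be any $n$ points with minimum pairwise distance $\mu$, and let the query have Lebesgue density $a$ on $B$. The expected number of internal cubes opened is $O(\|a\|_2\sqrt{n\log(4/\mu)})$.*

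*Proof.* Put $f_p(y)=\langle y,p\rangle-\|p\|^2/2$ and $h=\max_{p\in P}f_p$. Choose a data point $v$ in each internal cube of diameter $\rho$. A ball of radius $2\rho$ contains $O(1)$ chosen points.

Let $D$ be the nearest neighbor distance of the query $y$. If the cube of $v$ is opened, then $\|y-v\|\le D+\rho$, so
$$h(y)-f_v(y)=\tfrac12\big(\|y-v\|^2-D^2\big)\le2\rho.$$
Apply Lemma 2 with $r=2\rho$, and sum over the $O(\log(4/\mu))$ diameters by Cauchy–Schwarz. □

## VI. Lower Bounds

### A. A lower bound for every grouping

**Definition 2.** *A certificate for $q$ is a family of groups $G\subseteq P$ covering $P$. Each group with more than one point must satisfy $U(G)\le\tau(q)$, where $U(G)$ is one of the following:*

- *the product bound $\max_{x\in G}\|x\|\cdot\max_{y\in G}\langle q,\hat y\rangle$;*
- *a ball bound $\langle q,o\rangle+\max_{x\in G}\|x-o\|$, with $o$ in the convex hull of $G$.*

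The product bound uses the exact largest norm and the exact largest cosine, so it models every refinement of the two separate estimates. Ball bounds model the pruning in [2], [3].

An algorithm that evaluates single points and discards groups by such bounds, or by weaker ones, produces a certificate. It performs at least one evaluation of a point or a bound for each group. For the search of Section V on a positive query, the evaluated nodes and the descendant sets of the evaluated but unexpanded nodes form a certificate of size at most $2T(q)$.

**Theorem 2.** *Let $2\log_2n+18\le H\le n$, let $k\le n/2$, and let $\omega\in(0,1/2]\cup\{1\}$. There are a set $P$ of between $n/2$ and $n$ points with $L\le H$, and a convex region $W$ of measure $\omega$, with the following property. For at least a $1/800$ fraction of the queries in $W$, all inner products are positive and every certificate has size*
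$$\Omega\big(\min\{n,\ k+\sqrt{nH/\omega}\}\big).$$

*Proof.* **Construction.** Set
$$\eta=\min\Big\{\omega,\frac1{100}\Big\},\quad N=\min\Big\{n,\Big\lfloor\sqrt{\frac{nH}{54\eta}}\Big\rfloor\Big\},\quad m=\Big\lfloor\frac nN\Big\rfloor,\quad\kappa=\frac H{4N}.$$
Then $N\ge H$, $\kappa\le1/4$ and $n/2\le mN\le n$. Also
$$\frac{\kappa m}6\ge\frac{nH}{48N^2}>\eta.\tag{4}$$

Let $g$ be continuous on $[0,1]$ with $g(0)=0$, and with slope $(j+1)\eta/m$ on the piece $[j/m,(j+1)/m]$ for $0\le j<m$. In the plane of the first two coordinates, put $x(t)=(1+t,\,1-g(t))$. Define
$$\ell_i=\frac{(1-\kappa)^i}{2m},\qquad P=\{x(j/m+\ell_i):0\le j<m,\ 0\le i<N\}.$$

**Spread.** We have $2\le\|x(t)\|^2\le5$. On each piece, the logarithm of the norm has derivative
$$\frac{1+t-(1-g)g'}{\|x\|^2}\ge\frac{1-\eta}5,$$
and the polar angle decreases at rate
$$\frac{1-g+(1+t)g'}{\|x\|^2}\ge\frac{1-\eta}5.$$
In particular, the directions of $x(t)$ and $x(t')$ are at least $|t-t'|/8$ apart.

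Since $1-\kappa\ge4^{-\kappa}$, the parameters of distinct points differ by at least
$$\frac{\kappa\,4^{-\kappa N}}{2m}\ge\frac{2^{-H/2}}{8n}.$$
The norm ratio is at most 2. Hence $L\le9+\log_2n+H/2\le H$.

**Queries.** Let $W_0$ consist of the unit vectors with $q_2>0$ and $0\le q_1\le\eta q_2$. Its measure is $\arctan(\eta)/(2\pi)$, which lies between $\omega/800$ and $\omega$. Take $W$ to be a lune of measure $\omega$ containing $W_0$, or the whole sphere if $\omega=1$.

Fix $q\in W_0$, and put $\alpha=q_1/q_2$ and
$$F(t)=\langle q,x(t)\rangle/q_2=\alpha(1+t)+1-g(t).$$
Then $F\ge1-\eta$ and $|F'|\le\eta$. Choose $0\le j<m$ with $j\eta/m\le\alpha\le(j+1)\eta/m$. The function $F$ attains its maximum $F^*$ at $j/m$, and
$$F(j/m+\ell_i)\ge F^*-\eta\ell_i/m.\tag{5}$$

**Both bounds overshoot.** Let the parameters of a group $G$ range from $t$ to $t+w$. We claim that
$$U(G)/q_2\ge\max_GF+w/6.\tag{6}$$
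For the product bound,
$$\frac{U(G)}{q_2}\ge F(t)\frac{\|x(t+w)\|}{\|x(t)\|}\ge F(t)+\frac{(1-\eta)^2}5w.$$
Since $F(t)\ge\max_GF-\eta w$ and $\eta\le1/100$, this gives (6). For a ball bound, $\langle q,o\rangle/q_2\ge\max_GF-\eta w$, the radius is at least $w/2$, and $q_2\le1$. This again gives (6).

**Counting.** Suppose that $G$ contains the points with parameters $j/m+\ell_i$ and $j/m+\ell_{i'}$, where $i<i'$. Then $w\ge\kappa\ell_i$. By (4), (5) and (6),
$$U(G)/q_2\ge F^*+\ell_i\Big(\frac\kappa6-\frac\eta m\Big)>F^*\ge\tau(q)/q_2 .$$
So the $N$ points on piece $j$ lie in different groups. In addition, each of the $k-1$ points with inner product above $\tau(q)$ must form a group by itself. The certificate has at least $\max\{N,k-1\}$ groups. Since $\eta\le\omega$, this is the claimed bound. □

Together with Corollary 1 and the trivial bound $T\le n$, Theorem 2 determines the optimal expected cost in its parameter range. Over inputs with $L\le H$, it is
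$$\Theta\big(\min\{n,\ k+\sqrt{nH/\omega}\}\big).$$
Taking $\omega=1$ shows that the second moment $O(nL)$ for $k=1$ is also optimal. Taking $\omega\le H/n$ shows that a worst-case query needs $\Omega(n)$ groups.

### B. A lower bound for the LRUS-CoverTree

The extra power of $L$ in Corollary 1 cannot be removed entirely. Successive cuts can slice one small cluster into many thin layers, each of which is then searched separately.

**Theorem 3.** *Let $d\ge3$ and $k=1$. For infinitely many $n$ there is an input with $L=\Theta(\sqrt n)$ on which a uniform query has expected cost $\Omega(n)=\Omega(L\sqrt n)$ on the LRUS-CoverTree with $\delta=-\infty$. On the dyadic tree, its expected cost is $O(n^{3/4})$.*

*Proof.* **Construction.** In the first three coordinates, put
$$x(a,b)=(1+a+b)(\sin a\cos b,\ \sin b,\ \cos a\cos b).$$
Fix a large constant $i_0$, and let $m$ be sufficiently large. Put $\xi=2^{-5m}$ and $\zeta=2^{-8m}$. Let $\psi_i=2\arcsin2^{-i-1}$ be the angle subtended by a chord of length $2^{-i}$. For $i_0\le i\le m$, take a *guard* and a *chain*:
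$$g_i=x\big(\psi_i+(i-\tfrac12)\zeta,\,0\big),\qquad C_i=\{x(i\zeta,\,\xi4^{-j}):1\le j\le m\}.$$
There are $n=\Theta(m^2)$ points. The norm ratio is $O(1)$ and $Dmin=\Theta(\zeta)$, so $L=\Theta(m)$.

**The tree.** The angle between $x(a,0)$ and $x(a',b)$ has cosine $\cos(a-a')\cos b$. Hence the angle between $g_i$ and any point of $C_{i'}$ is
$$\psi_i+(i-i'-\tfrac12)\zeta+O(\xi^22^m).$$
Since $\xi^22^m=o(\zeta)$, this angle is below $\psi_i$ exactly when $i'\ge i$. All later guards are also within angle $\psi_i$ of $g_i$. The guards decrease in norm and are longer than all chain points, so $g_{i_0}$ is the root.

We show by induction that the descendants of $g_i$ are exactly the later guards and the chains $C_{i'}$ with $i'\ge i$. If this holds for $i$, the furthest descendant direction is at distance in $(2^{-i-1},2^{-i}]$, so $s(g_i)=-i$. For $i<m$, the first cut is then centered at $\hat g_{i+1}$ and has radius $2^{-i-1}$. It takes everything except $C_i$, which completes the induction.

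Consequently, every subtree and every descendant set either contains a whole chain or lies within one chain.

**The queries.** Consider queries whose first three coordinates are a positive multiple of $\bar q=(-\alpha,-\beta,1)$, with $\alpha,\beta\in[2,3]$. They have measure $\Omega(1)$. Inner products and product bounds scale by the same factor, so we may compute with $\bar q$. For small $a,b\ge0$,
$$\langle\bar q,x(a,b)\rangle=1-(\alpha-1)a-(\beta-1)b+O((a+b)^2).$$
Thus $0<\tau\le1$ when $i_0$ is large enough.

Take two points $x(a,b)$ and $x(a,b')$ of one chain, with $b'\le b/4$. Here $a\le m\zeta=o(b)$. Any group containing both has product bound at least
$$(1+b)\big(1-\beta b'-O(a+b^2)\big)\ge1+\frac b4-O(a+b^2)>1.$$
Such a group cannot be discarded. By the structure of the tree, no discarded subtree or descendant set contains two chain points at all. There are $\Omega(n)$ chain points, so $T(q)=\Omega(n)$.

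The bound for the dyadic tree follows from Corollary 1. □

## VII. Conclusion

In fixed dimension, exact k-MIPS by norm-times-cosine pruning obeys a square-root law. On arbitrary data with distinct directions and uniform positive queries, the dyadic long-root tree has expected cost $O(k+\sqrt{nL})$. In the parameter range of Theorem 2, no grouping of the points improves this in the worst case. The LRUS-CoverTree without a minimum scale comes within a factor $O(L^d)$ of that bound, and for $d\ge3$ it can lose a factor $\Omega(\sqrt L)$.

Two questions remain open. The first is the exact power of $L$ for the LRUS-CoverTree. The second is whether the second moment $O(knL)$ of the dyadic tree can be reduced to $O(k^2+nL)$. Our constants grow quickly with $d$, so these results do not explain the high-dimensional experiments of [1].

## References

[1] H. Ma, J. Li, and Y. Zhang, "Reconsidering tree based methods for k-maximum inner-product search: The LRUS-CoverTree," in *Proc. ICDE*, 2024.

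[2] P. Ram and A. G. Gray, "Maximum inner-product search using cone trees," in *Proc. KDD*, 2012.

[3] R. R. Curtin, P. Ram, and A. G. Gray, "Fast exact max-kernel search," in *Proc. SDM*, 2013.

[4] A. Beygelzimer, S. Kakade, and J. Langford, "Cover trees for nearest neighbor," in *Proc. ICML*, 2006.

[5] M. Bazzani and S. Dasgupta, "Performance bounds for nearest neighbor search with k-d trees," arXiv:2605.11313, 2026.

[6] S. Arya and H.-Y. A. Fu, "Expected-case complexity of approximate nearest neighbor searching," *SIAM J. Comput.*, vol. 32, 2003.

[7] J. Matoušek, "Linear optimization queries," *J. Algorithms*, vol. 14, 1993.

[8] K. Du and R. B. Kearfott, "The cluster problem in multivariate global optimization," *J. Global Optim.*, vol. 5, 1994.

[9] A. Wechsung, S. D. Schaber, and P. I. Barton, "The cluster problem revisited," *J. Global Optim.*, vol. 58, 2014.

[10] G. Carlier, P. Pegon, and L. Tamanini, "Convergence rate of general entropic optimal transport costs," arXiv:2206.03347, 2022.

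[11] G. H. Hardy, J. E. Littlewood, and G. Pólya, *Inequalities*, 2nd ed. Cambridge University Press, 1952.

[12] K. L. Clarkson and P. W. Shor, "Applications of random sampling in computational geometry, II," *Discrete Comput. Geom.*, vol. 4, 1989.

[13] E. M. McCreight, "Priority search trees," *SIAM J. Comput.*, vol. 14, 1985.

[14] R. A. Rankin, "The closest packing of spherical caps in n dimensions," *Proc. Glasgow Math. Assoc.*, vol. 2, 1955.
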